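# Undecidability of Termination for Operator Splitting on the Homogeneous Self-Dual Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no algorithm can decide whether the splitting method of O'Donoghue, Chu, Parikh and Boyd (SCS) stops on a given solvable second-order cone program. The result concerns the basic method, run in exact arithmetic from its standard initial point, without relaxation or rescaling, and with its own termination criteria at any fixed tolerances strictly between zero and one. It holds for rational programs of one fixed size, with linear constraints and a single second-order cone, even when a rational primal-dual solution is supplied. Among such programs on which the method does stop, the number of iterations has no computable bound.

On all of our examples the iterates converge to a nonzero solution of the embedding, with error $O((3/5)^k)$. The decaying part of the iterates simulates a counter machine, and the variable needed to recover a solution of the original program stays at zero until the machine halts.

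## 1 Introduction

In this paper we ask how far the convergence theory of the splitting conic solver SCS [1] can be strengthened. The method applies the alternating direction method of multipliers (ADMM) to the homogeneous self-dual embedding [2] of a cone program. A solution of the embedding contains two scalars, $\tau$ and $\kappa$. It gives a solution of the program if $\tau>0$, and a certificate of infeasibility if $\kappa>0$.

The analysis in [1] shows that the residual of the embedding tends to zero, and that the iterates stay away from the origin when a solution or certificate exists. The termination criteria need more than this, because they divide the residuals by $\tau$, or by an objective value. It is natural to try to close the gap by bounding $\tau+\kappa$ from below, by bounding the number of iterations, or at least by giving a test for the programs on which the method stops.

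We prove that, for the basic method in exact arithmetic, none of these can be done in a computable way. From a counter machine and its input we compute a solvable second-order cone program on which the method stops exactly when the machine halts. If the machine executes $T$ instructions, the method needs more than $2T$ iterations, for all tolerances in $]0,1[$. The programs themselves are easy: our construction also outputs an exact solution.

The lower bound on the norm of the iterates was sharpened and extended in [3], and first-order methods for other homogeneous embeddings are developed in [4, 5]. In [3] the outcome $\tau=\kappa=0$ is classed as pathological, and is noted to be impossible when the solution set is nonempty and bounded. Methods that return a point in the relative interior of the solution set of the embedding avoid this outcome whenever it can be avoided [6]. Our examples show that the splitting method can reach it on a solvable program, and that whether it does is undecidable.

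Known lower bounds and slow examples for ADMM concern the decay of its residuals; see, *e.g.*, [7, 8]. Such bounds are limited by the general $O(k^{-1/2})$ estimate for the fixed-point residual, whose constant is the initial distance to a fixed point [9]. That estimate gives a computable iteration bound when splitting is applied directly to a solvable program. Our lower bound comes from the division by $\tau$, so it is a cost of the embedding.

Noncomputability is known for fixed-point iterations of general computable nonexpansive maps [10], and for convex programs with inexactly specified data [11]. Here the data are finitely many rational numbers and the tolerance is fixed. Closer in spirit are the results that the simplex method performs hard computations while solving a linear program [12, 13]. We know of no published undecidability result for the termination criteria of a cone solver.

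The construction draws on several established ideas. Piecewise linear recurrences can simulate machines [14, 15]; a recent simulation that uses a clock and a changing scale is [16]. Choosing the iterates first and recovering a matrix from their inner products is standard in performance estimation [17]. Completing a dissipative system to a lossless one is the idea of Darlington synthesis [18], and switching has been used to get around limits on impedance matching [19]. The work here lies in realizing these ideas exactly, within the block structure of the embedding and from its prescribed initial point.

**Outline.** Sect. 2 recalls the method and states the results. Sect. 3 gives conditions under which prescribed sequences are the iterates for some rational data. Sect. 4 describes two components, a clock and a switching network, which we assemble in Sect. 5. In Sect. 6 we check solvability and the termination criteria. The appendix gives the encoding of counter machines.

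## 2 The Splitting Method

### 2.1 Embedding and Algorithm

The primal-dual pair is

$$
\begin{array}{ll}\text{minimize}&c^Tx\\ \text{s.t.}&Ax+s=b,\ \ s\in\mathcal K,\end{array}
\qquad
\begin{array}{ll}\text{maximize}&-b^Ty\\ \text{s.t.}&A^Ty+c=0,\ \ y\in\mathcal K^*,\end{array}
$$

with $A\in\mathbb R^{m\times n}$. A *primal-dual solution* is a feasible triple $(x^\star,s^\star,y^\star)$ with $c^Tx^\star+b^Ty^\star=0$, and the program is *solvable* if one exists. We use only cones of the form

$$
\mathcal K=\{0\}^{m_0}\times\mathbb R_+^{m_1}\times\{(s_0,\bar s)\in\mathbb R^{m_2}:\|\bar s\|_2\le s_0\}. \tag{1}
$$

The embedding asks for $u=(u_x,u_y,u_\tau)\in\mathcal C$ and $v=(v_r,v_s,v_\kappa)\in\mathcal C^*$ with $Qu=v$, where

$$
Q=\begin{bmatrix}0&A^T&c\\-A&0&b\\-c^T&-b^T&0\end{bmatrix},\qquad
\mathcal C=\mathbb R^n\times\mathcal K^*\times\mathbb R_+ .
$$

If $u_\tau>0$, then $(u_x,v_s,u_y)/u_\tau$ is a primal-dual solution.

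Throughout, *the method* means the iteration of [1, Sect. 3.2.3],

$$
\tilde u^{k}=(I+Q)^{-1}(u^{k-1}+v^{k-1}),\quad
u^{k}=\Pi_{\mathcal C}(\tilde u^{k}-v^{k-1}),\quad
v^{k}=v^{k-1}-\tilde u^{k}+u^{k}, \tag{2}
$$

applied in exact arithmetic to the data as given. It starts from the point of [1, Sect. 3.4], which has $u^0_\tau=v^0_\kappa=1$ and zeros elsewhere.

### 2.2 Termination Criteria

The criteria of [1, Sect. 3.5] are tested at each $k\ge1$. The method stops with a solution if $u^k_\tau>0$ and $(x,s,y)=(u_x^k,v_s^k,u_y^k)/u^k_\tau$ satisfies

$$
\begin{gathered}
\|Ax+s-b\|_2\le\epsilon_{\rm pri}(1+\|b\|_2),\qquad
\|A^Ty+c\|_2\le\epsilon_{\rm dual}(1+\|c\|_2),\\
|c^Tx+b^Ty|\le\epsilon_{\rm gap}(1+|c^Tx|+|b^Ty|).
\end{gathered}\tag{3}
$$

It stops with a certificate if either line of the following holds:

$$
\begin{aligned}
&c^Tu_x^k<0\quad\text{and}\quad\|Au^k_x+v^k_s\|_2\le\epsilon_{\rm unbdd}\,(-c^Tu_x^k)/\|c\|_2,\\
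&b^Tu_y^k<0\quad\text{and}\quad\|A^Tu^k_y\|_2\le\epsilon_{\rm infeas}\,(-b^Tu_y^k)/\|b\|_2.
\end{aligned}\tag{4}
$$

(The sign conditions are implicit in [1], where the certificates are divided by these inner products.) All five tolerances are assumed to lie in $]0,1[$.

### 2.3 Main Results

**Theorem 2.1.** *There is an algorithm that takes a counter machine and an input, and returns a cone of the form (1), rational data $(A,b,c)$ with $n\le m$, and a rational primal-dual solution, with the following properties.*

1. *The dimension $n$ and the cone $\mathcal K$ depend on the machine but not on its input.*
2. *The iterates of the method converge to a nonzero solution of the embedding, with error $O((3/5)^k)$.*
3. *If the machine does not halt, then $u_\tau^k=v_\kappa^k=0$ for all $k\ge1$. For all tolerances in $]0,1[$ the method never stops.*
4. *If the machine halts after $T$ instructions, then $u^k_\tau=0$ for $1\le k\le 2T+2$, and afterwards $u_\tau^k$ is a constant in $]0,4^{-T}]$. For all tolerances in $]0,1[$ the method stops with a solution, at an iteration $k\ge2T+3$.*

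**Corollary 2.2.** *There are a dimension $n$ and a cone $\mathcal K$ of the form (1) for which the following holds, for any fixed tolerances in $]0,1[$. Let an instance consist of rational data for this $n$ and $\mathcal K$, together with a rational primal-dual solution, and let $L$ be its total bit length.*

1. *It is undecidable whether the method stops on a given instance.*
2. *No computable function of $L$ bounds the number of iterations over the instances on which the method stops.*
3. *No positive computable function of $L$ bounds $\lim_k u_\tau^k$ from below over the instances on which this limit is positive.*

*Proof.* There is a counter machine whose set of halting inputs is undecidable [20]. Apply Theorem 2.1 to it. The first claim is immediate. A bound as in the second or third claim would give a computable upper bound on $T$ for halting inputs, which would decide halting. ∎

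The rest of the paper proves Theorem 2.1.

## 3 Prescribing the Iterates

We will write down the iterates first and find the data afterwards. This is possible when the iterates satisfy one bilinear identity and a spanning condition.

**Notation.** Sequences are indexed by $k\ge0$. Let $e_j$ be the unit impulse at time $j$, and let $B$ be the delay, so that $(Bf)^0=0$ and $(Bf)^k=f^{k-1}$. Define

$$
D=2-B,\qquad \Delta=1-B,\qquad S=\Delta^{-1},\qquad H=BD^{-1}=\sum_{j\ge1}2^{-j}B^j ,
$$

where inverses are power series in $B$. For $i\in\mathbb Z/8$, the operator $J_i$ keeps the entries with $k\equiv i \pmod 8$ and sets the others to zero. Products of sequences are entrywise.

Fix $\rho=3/5$ and put $\|f\|=\sup_k\rho^{-k}|f^k|$. The induced operator norms satisfy

$$
\|B\|\le5/3,\qquad\|D\|\le11/3,\qquad\|D^{-1}\|\le3,\qquad\|H\|\le5,\qquad\|J_i\|\le1. \tag{5}
$$

### 3.1 Tracks

We use the variables $z=u-v$ and $w=u+v$. The *track* of a coordinate is its pair of scalar sequences $(z,w)$. Coordinates in the $x$ block are called *variables*, and those in the $y$ block *rows*.

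A family of tracks is *consistent* if all values at time $0$ vanish, except for $w^0_\tau=2$, and the following relations hold for $k\ge1$.

| coordinate | relation |
|---|---|
| variable or equality row | $w^k=z^k$ |
| inequality row, or $\tau$ | $w^k=\lvert z^k\rvert$ |
| block of second-order cone rows | $z^k=(0,\bar z^k)$ and $w^k=(\lVert\bar z^k\rVert_2,0)$ |

In each case the relation implies $(w^k+z^k)/2=\Pi_{\mathcal C}(z^k)$ on the coordinates concerned. To each track we attach the sequences

$$
p=(Dz-Bw)/2,\qquad q=(Dz+Bw)/2 .
$$

If $w=z$, then $p=\Delta z$ and $q=z$.

**Lemma 3.1.** *If a consistent family satisfies $Qq=-p$, then $u=(w+z)/2$ and $v=(w-z)/2$ are the iterates of the method.*

*Proof.* The initial point is correct. For $k\ge1$ we have $(I+Q)q^k=q^k-p^k=w^{k-1}$, so the first step of (2) gives $\tilde u^k=q^k$. By the definition of $q$, we have $q^k-v^{k-1}=z^k$. Consistency gives the second step of (2), and $v^k=u^k-z^k$ is the third. ∎

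### 3.2 Formal Signals

The data must be computed without running the machine, so some sequences will be treated as unknowns. Let $\eta_1,\dots,\eta_d,g$ be indeterminate sequences. A *signal* is an expression

$$
T_0e_0+T_1\eta_1+\dots+T_d\eta_d+T_{d+1}g,
$$

where each $T_j$ belongs to the $\mathbb Q$-algebra generated by $B$, the $J_i$, $D^{-1}$, $S$ and $(1-\rho B)^{-1}$. Two signals are equal if they agree for all values of the indeterminates. Signals form a vector space $\mathcal V$ over $\mathbb Q$.

Each $T_j$ is causal and commutes with $B^8$, so it is determined by the images of $e_0,\dots,e_7$. These images have computable rational generating functions. We can therefore compute all linear relations among finitely many signals.

From now on, tracks are pairs of signals. Consistency is the only property of a family that depends on the values given to the indeterminates.

### 3.3 Recovering the Problem Data

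The *tensor* of a finite family of tracks is the element of $\mathcal V\otimes\mathcal V$ given by

$$
E=\sum_{\text{rows}}p\otimes q+\sum_{\text{variables}}q\otimes p+\tfrac12(p_\tau\otimes q_\tau+q_\tau\otimes p_\tau),
$$

where the last term is omitted if there is no $\tau$ track. Let $\mathcal X$ be the span of the signals $q$ of the variables, and $\mathcal Y$ the span of the signals $q$ of the rows. The *spanning condition* is

$$
p\in\mathcal X\ \text{ for each row},\qquad p\in\mathcal Y\ \text{ for each variable},\qquad p_\tau,q_\tau\in\mathcal X\cap\mathcal Y. \tag{6}
$$

**Lemma 3.2.** *If $E=0$ and (6) holds, then one can compute rational $(A,b,c)$ such that $Qq=-p$ holds as an identity of signals.*

*Proof.* Choose a basis for the span of all signals involved, and write each signal as a rational row vector. Stack these vectors into the matrices

$$
X=\begin{bmatrix}q_x\\q_\tau\end{bmatrix},\quad
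X'=\begin{bmatrix}p_x\\p_\tau/2\end{bmatrix},\quad
Y=\begin{bmatrix}q_y\\q_\tau\end{bmatrix},\quad
P=\begin{bmatrix}p_y\\p_\tau/2\end{bmatrix}.
$$

The condition $E=0$ says that $P^TY=-X^TX'$. Condition (6) gives $PX^\dagger X=P$ and $X'Y^\dagger Y=X'$, where $\dagger$ denotes the pseudoinverse, which is rational. Following the classical solution of a pair of matrix equations [21], set

$$
\hat A=PX^\dagger-(X'Y^\dagger)^T(I-XX^\dagger).
$$

Then $\hat AX=P$, and $\hat A^TY=-XX^\dagger X'-(I-XX^\dagger)X'=-X'$.

Partition $\hat A=\begin{bmatrix}A&-b\\c^T&a_0\end{bmatrix}$. The two equations become

$$
\begin{aligned}
Aq_x-bq_\tau&=p_y,& c^Tq_x+a_0q_\tau&=p_\tau/2,\\
A^Tq_y+cq_\tau&=-p_x,& -b^Tq_y+a_0q_\tau&=-p_\tau/2 .
\end{aligned}
$$

The equations on the left are the first two blocks of $Qq=-p$. The difference of those on the right is the third. ∎

### 3.4 Pairs and Weights

Write $[f]=f\otimes f$ and $f\circ f'=f\otimes f'+f'\otimes f$.

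An *inequality pair* with track $(z,w)$ consists of the two inequality rows $(z,w)$ and $(-z,w)$. A *linear pair* with signal $z$ consists of an equality row and a variable, both with track $(z,w)=(z,z)$. Either kind of pair has the symmetric tensor

$$
p\circ q=\tfrac12\big([Dz]-[Bw]\big). \tag{7}
$$

To give a family the rational *weight* $\nu>0$, write $\nu$ as a sum of the squares of four non-negative rationals, and take four copies of the family multiplied by these numbers. This multiplies the tensor by $\nu$, and preserves $\mathcal X$, $\mathcal Y$ and consistency. The number of tracks does not depend on $\nu$. We never weight the $\tau$ track or the second-order cone rows.

## 4 Two Components

The second-order cone will be used to add a positive semidefinite term of our choice to $E$. Our aim is therefore to make the remaining terms negative definite.

For a finite-dimensional $\mathcal U\subset\mathcal V$, we call a tensor *negative on $\mathcal U$* if it lies in $\mathcal U\otimes\mathcal U$ and its coefficient matrix in a basis of $\mathcal U$ is symmetric and negative definite.

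**Lemma 4.1.** *Let $\mathcal U\subseteq\mathcal U'$ be finite-dimensional, and let $E$ be negative on $\mathcal U$. Let $E'\in\mathcal U'\otimes\mathcal U'$ be symmetric, with an image that is negative on $\mathcal U'/\mathcal U$. Then $E+\nu E'$ is negative on $\mathcal U'$ for all small $\nu>0$.*

*Proof.* Extend a basis of $\mathcal U$ to one of $\mathcal U'$. The upper left block of $E+\nu E'$ is negative definite for small $\nu$. Its Schur complement is $\nu E'_{22}+O(\nu^2)$, and $E'_{22}\prec0$. ∎

### 4.1 Clock

Let $r=\sum_{k\ge1}\rho^ke_k$ and $\mathcal R=\operatorname{span}\{e_1,J_0r,\dots,J_7r\}$. For an $8$-periodic rational sequence $\varphi$,

$$
B(\varphi r)=\rho^{-1}\varphi(\cdot-1)\,r-\varphi(0)e_1 .
$$

Thus $\varphi r$, $B(\varphi r)$ and $D(\varphi r)$ all lie in $\mathcal R$. Now take

$$
(\varphi(0),\dots,\varphi(7))=(-1,1,6,11,13,11,6,1).
$$

The *clock* consists of the eight inequality pairs with tracks $\big(\varphi(\cdot+j)\,r,\ |\varphi(\cdot+j)|\,r\big)$, for $j\in\mathbb Z/8$. It is consistent, and its signals $p$ and $q$ lie in $\mathcal R$.

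**Lemma 4.2.** *The image of the tensor of the clock is negative on $\mathcal R/\operatorname{span}\{e_1\}$.*

*Proof.* Identify the quotient with the $8$-periodic sequences. By (7), the image is a symmetric circulant matrix. The Fourier transform of $\varphi$ is

$$
\hat\varphi(\omega)=-1+2\cos\omega+12\cos2\omega+22\cos3\omega+13\cos4\omega ,
$$

and that of $|\varphi|$ is $\hat\varphi+2$. Up to the factor $1/(2\rho^2)$, the eigenvalues are

$$
\ell(\omega)\hat\varphi(\omega)^2-(\hat\varphi(\omega)+2)^2,\qquad
\ell(\omega)=|2\rho-e^{i\omega}|^2=(61-60\cos\omega)/25,
$$

with $\omega$ a multiple of $\pi/4$. We check each case.

- At $\omega=0$, we have $\hat\varphi=48$ and $\ell=1/25$.
- At $\omega=\pm\pi/4$, we have $\hat\varphi=-14-10\sqrt2<-28$ and $\ell<3/4<(13/14)^2$.
- At $\omega=\pm\pi/2$ and $\omega=\pi$, we have $\hat\varphi=0$.
- At $\omega=\pm3\pi/4$, we have $\hat\varphi=10\sqrt2-14\in\,]0,1/5[$ and $\ell<5$.

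Every eigenvalue is negative. ∎

### 4.2 Switching Network

The spanning condition is the main obstacle. A linear pair puts a signal $f$ into $\mathcal X$, but its row then requires $\Delta f\in\mathcal X$, and repeating this does not end. The next lemma ends the process by using rows whose signs change periodically. For a signal $f$, define

$$
f_i=DBJ_iD^{-1}f\quad(i\in\mathbb Z/8),\qquad\text{so that}\qquad\sum_if_i=Bf .
$$

**Lemma 4.3.** *There is a fixed symmetric $\Gamma\in\mathcal R\otimes\mathcal R$ with the following property. Given a signal $f$, rationals $\lambda,\nu>0$, and $\gamma\in\{0,1/64\}$, one can compute a family $\mathcal N(f,\gamma,\lambda,\nu)$, with a fixed number of variables and a larger fixed number of inequality rows, such that:*

1. *Its tensor is $\lambda\Gamma+\nu\big([f]-\gamma\sum_i[f_i]\big)$.*
2. *For this family $f\in\mathcal X\cap\mathcal Y$, each row has $p\in\mathcal X+\mathcal R$, and each variable has $p\in\mathcal Y$.*
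3. *Its tracks have finite norm whenever $\|f\|<\infty$. It is consistent whenever $f^0=0$ and $400\,\nu\|f\|^2\le\lambda$.*

*Proof.* We first work with auxiliary *switched rows*. These are tracks $(z,\sigma z)$, where $\sigma\in\{\pm1\}^{\mathbb Z/8}$ is a periodic sign pattern, and they contribute $p\otimes q$ to the tensor. At the end we replace them by inequality rows.

*Switched rows.* Given $\sigma$ and a signal $\chi$, take $z=\sigma D(\sigma\chi)$, and put $a_i=(1+\sigma_i)/2$. If $\chi=J_i\chi$, then $z=2\chi-\sigma_i\sigma_{i+1}B\chi$ and $w=\sigma_iD\chi$. Hence

$$
p=D\big(\chi-\sigma_ia_{i+1}B\chi\big),\qquad q=D\big(\chi+\sigma_i(1-a_{i+1})B\chi\big). \tag{8}
$$

Let $h=D^{-1}f$. For each of the $256$ patterns, take one switched row of weight $1/256$, with

$$
\chi=h+\sum_i\theta_iBJ_ih,\qquad\theta_i=\tfrac14\sigma_i\sigma_{i+1}(1-a_{i+2}).
$$

Apply (8) to each $J_ih$ and each $BJ_ih$, and use $\theta_ia_{i+2}=0$. This gives

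$$
p=f+\sum_i\alpha_if_i,\qquad q=f+\sum_i(\alpha_i'f_i+\alpha_i''Bf_i),
$$

where

$$
\alpha_i=\theta_i-\sigma_ia_{i+1},\qquad\alpha_i'=\theta_i+\sigma_i(1-a_{i+1}),\qquad\alpha_i''=\sigma_{i+1}\theta_i .
$$

Each coefficient with index $i$ is $\sigma_i$ times a function of $(\sigma_{i+1},\sigma_{i+2})$, so its mean over the patterns is zero. For $i\ne j$ in $\mathbb Z/8$, either $i\notin\{j,j+1,j+2\}$ or $j\notin\{i,i+1,i+2\}$. A product of two coefficients with different indices is therefore odd in one of the signs, and also has mean zero. The remaining products are

$$
\alpha_i\alpha_i'=-\tfrac3{16}(1-a_{i+2}),\qquad
\alpha_i\alpha_i''=\big(\tfrac1{16}\sigma_{i+1}-\tfrac14a_{i+1}\big)(1-a_{i+2}),
$$

with means $-3/32$ and $-1/16$. The tensor of these rows is thus

$$
[f]-\sum_if_i\otimes\big(\tfrac3{32}f_i+\tfrac1{16}Bf_i\big).
$$

For each $i$, add two more switched rows, both with $\chi=BJ_ih$.

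- The first has $\sigma_{i+1}=1$, all other signs equal to $-1$, and weight $5/64-\gamma/2$. By (8), $p=f_i$ and $q=f_i+Bf_i$.
- The second has $\sigma\equiv-1$ and weight $1/64-\gamma/2$. By (8), $p=f_i$ and $q=f_i-Bf_i$.

The total tensor is now $[f]-\gamma\sum_i[f_i]$.

*Variables.* A switched row with $\sigma\equiv-1$ has $p=z$ and $q=\Delta z$. It has the same tensor as the variable with track $(z,z)$. For each such row, move half of its weight to this variable.

Then $\mathcal X$ is spanned by the $f_i$ and $f+\frac14\sum_if_i$. So it contains $f$, and the signal $p$ of every switched row. The signal $p$ of each variable is a multiple of the signal $q$ of the row it came from. The mean of $q$ over the $256$ patterns is $f$, so $f\in\mathcal Y$.

*Inequality rows.* Multiply all weights by $\nu/\lambda$, halve those of the switched rows, and expand the weights into copies as in Sect. 3.4. Replace each resulting switched row $(z,\sigma z)$ by the four inequality rows

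$$
(\sigma r+z,\ r+\sigma z),\qquad(\sigma r-z,\ r-\sigma z),\qquad(-\sigma r,\ r),\qquad(-\sigma r,\ r).
$$

Their tensor is twice that of the switched row, plus $[D(\sigma r)]-[Br]$. Let $\Gamma$ be the sum of these extra terms; it does not depend on $f,\gamma,\lambda$ or $\nu$. Giving the whole family weight $\lambda$ proves the first claim.

Modulo $\mathcal R$, the signal $p$ of each new row is a multiple of the signal $p$ of the switched row. The signal $q$ of the switched row is half the difference of those of the first two new rows. This proves the second claim.

By (5), every $\chi$ above has $\|\chi\|\le5\|f\|$, so $\|z\|\le20\|f\|$ before weighting. The copies that we replaced were scaled by at most $(\nu/\lambda)^{1/2}$. Under the hypotheses of the third claim they satisfy $|z^k|\le r^k$ for all $k\ge0$, and so $|\sigma r\pm z|=r\pm\sigma z$. ∎

## 5 Construction of the Program

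In the appendix we encode the machine by a recurrence

$$
\xi^{k+1}=(W\xi^k)_+,\qquad k\ge1, \tag{9}
$$

where $W\in\mathbb Z^{d\times d}$ depends only on the machine and $\xi^1\in\mathbb Z_+^d$ encodes the input. If the machine halts after $T$ instructions, then $\xi_1^k$ equals $1$ at $k=2T+1$ and $0$ at all other times. If it does not halt, then $\xi_1^k=0$ for all $k$.

Call values of $\eta_1,\dots,\eta_d$ *admissible* if $\eta_j^0=0$ and $\|\eta_j\|\le1$ for all $j$. Each small parameter below can be found by repeated halving, since definiteness of a rational matrix can be tested exactly and the norm bounds we need follow from (5).

### 5.1 A Negative Definite Family

Start with the $\tau$ track $(0,2e_0)$ and the inequality pairs $(0,2\eta_j)$, for $j=1,\dots,d$. These are placeholders, to be perturbed in Sect. 5.2. Their tensor is

$$
-[e_1]-2\sum_j[B\eta_j],
$$

which is negative on $\operatorname{span}\{e_1,B\eta_1,\dots,B\eta_d\}$. We enlarge the family in three steps.

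1. Add the clock with a small weight. By Lemmas 4.1 and 4.2, the tensor becomes negative on $\mathcal R+\operatorname{span}\{B\eta_1,\dots,B\eta_d\}$.
2. For $f=e_1,B\eta_1,\dots,B\eta_d$ in turn, add $\mathcal N(f,1/64,\lambda,\nu)$. Choose $\lambda$ so small that adding $\lambda\Gamma$ preserves negativity, and then choose $\nu$ small. By Lemma 4.1, the space on which the tensor is negative grows by the span of the $f_i$, which contains $Bf$. Call the final space $\mathcal U$.
3. For each $f$ in a basis of $\mathcal U$, add $\mathcal N(f,0,\lambda,\nu)$, with $\lambda$ and $\nu$ so small that the tensor stays negative on $\mathcal U$.

The signals in $\mathcal U$ do not involve $g$. For admissible $\eta$, each of them vanishes at time $0$ and has a computable bound on its norm that does not depend on $\eta$. We may therefore take each $\nu$ so small that all these networks are consistent for every admissible $\eta$.

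We now have

$$
\mathcal R+\operatorname{span}\{e_2,\ B\eta_j,\ B^2\eta_j:1\le j\le d\}\subseteq\mathcal U\subseteq\mathcal X\cap\mathcal Y. \tag{10}
$$

The second inclusion comes from step 3 alone, so it survives the replacement of the placeholders. By (10) and Lemma 4.3, condition (6) holds.

Finally, fix a rational $\lambda_0>0$ such that the tensor plus $\lambda_0\Gamma$ is still negative on $\mathcal U$. Everything so far depends only on $d$.

### 5.2 Inserting the Machine

Let $t\in\,]0,1/2]$ be a small rational number with $t\max\{\|W\|_\infty,\|\xi^1\|_\infty\}\le\rho$. The *true values* of $\eta$ are

$$
\eta^0=0,\qquad\eta^k=t^k\xi^k\quad(k\ge1).
$$

They are admissible.

**The recurrence.** Replace the $j$th placeholder pair by the inequality pair with

$$
z_j=t\big(\xi^1_je_1+(WB\eta)_j\big),\qquad w_j=2\eta_j-z_j .
$$

At the true values, (9) gives $\eta_j=(z_j)_+$, so $w_j=|z_j|$. By (10), $Dz_j$ and $Bw_j$ lie in $\mathcal U$. The tensor of the pair is therefore in $\mathcal U\otimes\mathcal U$, and it tends to that of the placeholder as $t\to0$.

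**The output stage.** If the machine halts, $\eta_1$ has a single pulse. We must turn this pulse into a permanent positive value of $\tau$. Define

$$
\beta=\frac{8t^2}{1+8t^2},\qquad\delta=tB\eta_1,\qquad\Theta=\beta SB\delta,\qquad\zeta=e_1+\delta-\beta B\delta,\qquad G=S\zeta .
$$

Then $\delta$, $B\delta$ and $\zeta$ lie in $\mathcal U$, and

$$
G=Se_1+\delta+(1-\beta)SB\delta. \tag{11}
$$

Put $z_\pm=t(2Se_2-G\pm3e_1)$. Replace the placeholder for $\tau$ by the following tracks, which we call the *output stage*.

| coordinates | track | $p$ | $q$ modulo $\mathcal U$ |
|---|---|---|---|
| $\tau$ | $(\Theta-\delta,\ 2e_0+\Theta+\delta)$ | $-\zeta$ | $\Theta$ |
| two linear pairs | $(tG,\ tG)$ | $t\zeta$ | $tG$ |
| one linear pair | $(z_+,\ z_+)$ | $t(-\zeta+3e_1-e_2)$ | $t(2Se_1-G)$ |
| one inequality pair | $(z_-,\ z_-+8te_1)$ | $t(-\zeta-3e_1+e_2)$ | $t(2Se_1-G)$ |

Every $p$ in the table lies in $\mathcal U$. The tensor of the output stage is symmetric, and modulo $\mathcal U\otimes\mathcal U$ it equals

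$$
\zeta\circ\Big(-\tfrac12\Theta+2t^2G-2t^2(2Se_1-G)\Big)
=\zeta\circ\Big(4t^2\delta+\big(4t^2(1-\beta)-\tfrac12\beta\big)SB\delta\Big).
$$

The coefficient of $SB\delta$ vanishes by the choice of $\beta$. So the tensor lies in $\mathcal U\otimes\mathcal U$.

All the signals $p$ and $q$ of the output stage lie in the fixed finite-dimensional space $\mathcal U+\operatorname{span}\{Se_1,SB^2\eta_1\}$, and depend continuously on $t$. Hence its tensor tends to $-[e_1]$ as $t\to0$. Its linear pairs put $G$ and $z_+$ into $\mathcal X\cap\mathcal Y$. By (10) and (11), $\mathcal X\cap\mathcal Y$ then contains that whole space, and (6) continues to hold.

It remains to check consistency at the true values. If the machine does not halt, then $\delta=\Theta=0$. If it halts after $T$ instructions, then

$$
\delta=t^{2T+2}e_{2T+2},\qquad\Theta=\beta t^{2T+2}Se_{2T+3}. \tag{12}
$$

In both cases $\delta$ and $\Theta$ are non-negative with disjoint supports, so the $\tau$ track is consistent. Also $G^1=1$, and $1\le G^k\le2$ for $k\ge2$. Thus $z_-^1=-4t$ and $z_-^k\ge0$ for $k\ge2$, so the inequality pair is consistent.

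Let $E_1$ be the tensor of the whole family after these replacements. Fix $t$ so small that $E_1+\lambda_0\Gamma$ is negative on $\mathcal U$. A rational $LDL^T$ factorization and the four-square theorem give

$$
E_1+\lambda_0\Gamma=-\sum_{j=1}^N[\psi_j],\qquad\psi_j\in\mathcal U,\quad N=4\dim\mathcal U. \tag{13}
$$

### 5.3 The Second-Order Cone

Let $\mu\in\,]0,1/10]$ be a small rational number, and put

$$
F=Bg,\qquad\tilde g=\big((1-\mu)H+\mu H^2\big)g .
$$

Add a block of $N+2$ second-order cone rows, with tracks

$$
(0,\,2g),\qquad(2\tilde g,\,0),\qquad(2D^{-1}\psi_j,\,0)\quad(j=1,\dots,N).
$$

The first has $-p=q=F$. The second has $p=q=(1-\mu)F+\mu HF$. The others have $p=q=\psi_j$.

Add also a linear pair with signal $Hg$ and weight $2\mu$, and the network $\mathcal N\big(F-HF,\,0,\,\lambda_0,\,\mu(1-\mu)\big)$. This completes the family.

**Tensor.** By (7), (13) and Lemma 4.3, the total tensor is

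$$
E=-[F]+[(1-\mu)F+\mu HF]+\mu\big([F]-[HF]\big)+\mu(1-\mu)[F-HF]=0 .
$$

**Spanning condition.** The linear pair has $q=Hg=(F+HF)/2$ and $p=(F-HF)/2$. The network puts $F-HF$ into $\mathcal X\cap\mathcal Y$. Hence $F$ and $HF$ lie in $\mathcal X$, and (6) holds for all the new tracks.

**Consistency.** With $\eta$ at its true values, define the true value of $g$ by

$$
g^k=\Big((\tilde g^k)^2+\sum_j\big((D^{-1}\psi_j)^k\big)^2\Big)^{1/2}.
$$

This is a valid recursion, because $\tilde g^k$ involves only earlier entries of $g$. It gives $g^0=0$ and makes the cone block consistent. The entries of $g$ may be irrational, but the data do not depend on them.

Compute a rational $M\ge\sum_j\|D^{-1}\psi_j\|$, valid for all admissible $\eta$; it does not depend on $\mu$. Since $H$ has non-negative coefficients, $\tilde g\ge0$, and so $0\le g^k-\tilde g^k\le M\rho^k$. Now

$$
g-\tilde g=(1+\mu H)(1-H)g,
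$$

and $\|(1+\mu H)^{-1}\|\le2$ by (5). Therefore

$$
\|(1-H)g\|\le2M,\qquad\|F-HF\|\le4M. \tag{14}
$$

Choose $\mu$ with $6400\,\mu M^2\le\lambda_0$. By Lemma 4.3, the last network is then consistent.

Lemma 3.2 now produces rational data $(A,b,c)$. By Lemma 3.1, our tracks at the true values describe the iterates of the method on these data. In particular,

$$
u_\tau^k=\Theta^k,\qquad v_\kappa^k=\delta^k\qquad(k\ge1). \tag{15}
$$

## 6 Convergence and Termination

We now complete the proof of Theorem 2.1.

**Convergence.** At the true values, the tracks of the output stage are eventually constant. By (14), $\Delta g=D(1-H)g/2$ has finite norm, as do $g-Hg$ and $g-\tilde g$. So $g$, $Hg$ and $\tilde g$ converge with error $O(\rho^k)$. All other tracks have finite norm.

Hence $(u^k,v^k)$ converges with error $O(\rho^k)$, say to $(u,v)\in\mathcal C\times\mathcal C^*$. Since $q^k\to u$ and $p^k\to-v$, we have $Qu=v$. The limit is nonzero because $G^k\ge1$ for $k\ge1$.

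**Solvability.** The identity $Qq=-p$ holds for all values of the indeterminates, whether or not they make the family consistent. Substitute $\eta_1=e_1$, $\eta_j=0$ for $j>1$, and $g=0$. Every track outside the output stage then has finite norm, and so tends to zero. In the output stage, $\delta=te_2$, and for large $k$,

$$
z_\tau^k=w^k_\tau=\beta t>0,\qquad G^k=1+(1-\beta)t,\qquad z^k_\pm=t\big(1-(1-\beta)t\big)>0 .
$$

The limiting values are rational and satisfy the relations in the table of Sect. 3.1. Passing to the limit in $Qq=-p$ gives a rational solution of the embedding with $u_\tau=\beta t$. Dividing by $\beta t$ gives a rational primal-dual solution $(x^\star,s^\star,y^\star)$, whether or not the machine halts.

**Excluding false certificates.** The tests (4) can hold on a solvable program when the tolerances are loose. We prevent this by adding one equality row and one variable.

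By (6), there are rational vectors $a$ and $a'$ with $a^Tq_x=q_\tau=a'^Tq_y$. Choose a positive integer $R\ge\max\{\|x^\star\|_2,\|y^\star\|_2\}$, and replace the data by

$$
\begin{bmatrix}A&Ra'\\Ra^T&0\end{bmatrix},\qquad\begin{bmatrix}b\\R\end{bmatrix},\qquad\begin{bmatrix}c\\-R\end{bmatrix}.
$$

Give both new coordinates the track $(0,0)$. The identity $Qq=-p$ still holds, so the iterates and the solution are only padded with zeros. We now have $\|x^\star\|_2\le\|b\|_2$ and $\|y^\star\|_2\le\|c\|_2$.

Since $u_y^k\in\mathcal K^*$ and $v_s^k\in\mathcal K$,

$$
\begin{aligned}
-b^Tu^k_y&=-(x^\star)^TA^Tu_y^k-(s^\star)^Tu^k_y\le\|b\|_2\,\|A^Tu_y^k\|_2,\\
-c^Tu^k_x&=(y^\star)^T(Au^k_x+v^k_s)-(y^\star)^Tv_s^k\le\|c\|_2\,\|Au_x^k+v_s^k\|_2 .
\end{aligned}
$$

Neither test in (4) can therefore hold with a tolerance below one.

**Stopping time.** The method can stop only through (3), which requires $u^k_\tau>0$. If the machine does not halt, then (15) gives $u^k_\tau=v^k_\kappa=0$ for all $k\ge1$, and the method runs forever.

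Suppose that the machine halts after $T$ instructions. By (12) and (15), $u^k_\tau=0$ for $1\le k\le2T+2$, and afterwards $u_\tau^k=\beta t^{2T+2}\in\,]0,4^{-T}]$. The candidates tested in (3) then converge to a primal-dual solution, so (3) eventually holds.

**Dimensions.** Sect. 5.1 depends only on $d$. The number of tracks of each type added afterwards depends only on $\dim\mathcal U$. Thus $n$ and $\mathcal K$ do not depend on the input. After reordering the rows, $\mathcal K$ has the form (1). Every component has at least as many rows as variables, so $n\le m$. This proves Theorem 2.1. ∎

## 7 Conclusions

The basic splitting method of [1] can simulate any counter machine, at two iterations per instruction, while converging linearly to a nonzero solution of the embedding. As a result, termination at a fixed tolerance is undecidable on solvable second-order cone programs of a fixed size, and the stopping time, when finite, has no computable bound. The guarantee that the iterates stay away from zero therefore cannot be upgraded to a guarantee of recovering a solution, without further assumptions or a change to the method.

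Our examples rely on exact cancellations and have unbounded primal-dual solution sets. We make no claim about floating-point runs, or about the relaxed, rescaled and inexact variants, or the later methods of [3–5]. We also do not treat linear programs, since the construction needs its second-order cone. A natural next question is whether the theorem extends to over-relaxation, for which our switching network would have to be redesigned.

## Appendix: Counter Machines

A counter machine has finitely many counters with values in $\mathbb Z_+$, whose initial values are the input, and finitely many instructions. One instruction is *halt*. Every other instruction $i$ acts on a counter $c(i)$ and has one of two forms.

- An *increment* adds one to the counter and passes to instruction $j(i)$.
- A *test* subtracts one and passes to $j(i)$ if the counter is positive. Otherwise it passes to $l(i)$.

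The following encoding is a simple case of the simulations in [14, 15]. The vector $\xi$ has an entry $N_c$ for each counter, an entry $I_i$ for each instruction, an entry $I_i'$ for each instruction other than halt, and an entry $Z_i$ for each test. For increments we read $Z_i$ as $0$. The linear map $W$ is given by

$$
\begin{aligned}
I_i'&\leftarrow I_i,\\
Z_i&\leftarrow I_i-N_{c(i)},\\
I_j&\leftarrow\sum_{i:\,j(i)=j}(I_i'-Z_i)+\sum_{\text{tests }i:\ l(i)=j}Z_i,\\
N_c&\leftarrow N_c+\sum_{\text{increments }i:\ c(i)=c}I_i'-\sum_{\text{tests }i:\ c(i)=c}(I_i'-Z_i).
\end{aligned}
$$

In $\xi^1$ the entries $N_c$ hold the input, the entry $I_i$ of the starting instruction is $1$, and all other entries are $0$.

Suppose that at an odd time $I$ indicates an instruction $i$ other than halt, and that $I'=Z=0$. After one step of (9), $I=0$, the vector $I'$ indicates $i$, and the counters are unchanged. The only entry of $Z$ that can be nonzero is $Z_i$, which equals $1$ exactly when $i$ tests an empty counter. After a second step, $I'=Z=0$, the counters have been updated, and $I$ indicates the next instruction.

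If $I$ indicates halt, then $I$, $I'$ and $Z$ vanish at all later times. Taking $\xi_1$ to be the entry of $I$ for the halt instruction gives the property used in Sect. 5.
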